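# Reading the state of an iterated function system without knowing its driving sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the state of a generic iterated function system is a smooth function of a window of partial observations, with the same function serving for every driving sequence. For a $p$-dimensional family of generators on an $r$-dimensional manifold, the number of observation channels needed is $\min(4p,2r)+1$, and we find all windows that work. For finitely many generators, $2r+1$ scalar observations determine the state in the middle of the window, and in general no other.

## 1 Introduction

State reconstruction from time series rests on Takens' theorem [10]: for a generic diffeomorphism of an $r$-dimensional manifold, $2r+1$ consecutive values of a generic scalar observable determine the state. For a randomly driven system, the corresponding change of coordinates depends on the driving sequence, which the observer rarely knows.

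Let $M$ and $N$ be compact smooth manifolds without boundary, of dimensions $r\ge1$ and $p\ge0$. A *system* is a pair of smooth maps $f:N\times M\to M$ and $\psi:M\to\mathbb R^s$. Its *generators* are the maps $f_\omega=f(\omega,\cdot)$, and it evolves and is observed according to

$$x_{n+1}=f_{\omega_n}(x_n),\qquad z_n=\psi(x_n),\qquad \omega_n\in N. \tag{1}$$

When $p=0$, the set $N$ is finite and (1) is a finitely generated iterated function system (IFS).

The delay vectors of a finitely generated IFS lie on finitely many sheets, one for each word in the generators [4]. For long enough windows, each sheet is generically an embedded copy of $M$ [9]. Gibson and Lamb [6] learn the IFS by separating these sheets, discarding the delay vectors that lie on more than one. Each sheet comes with its own map back to $M$. We ask whether these maps fit together into a single smooth map, so that the state can be read without deciding which sheet we are on.

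**Definition 1.1 (Decoder).** Let $a,b\ge0$ be integers. An *$(a,b)$-decoder* is a map $D$ such that

$$D(z_{-a},\dots,z_b)=x_0$$

for every initial state $x_{-a}$ and every driving sequence. It is *smooth* if it extends smoothly to a neighbourhood of the set of all delay vectors in $\mathbb R^{s(a+b+1)}$.

Throughout, we write $\kappa=s-2p$.

**Theorem 1.2.** *Suppose that $N$ has more than one point. The following are equivalent.*

1. *A $C^1$-open and $C^\infty$-dense set of systems have a smooth $(a,b)$-decoder.*
2. *A $C^1$-dense set of systems have an $(a,b)$-decoder, with no regularity required.*
3. *Either $s>2r$, or*
$$s>4p,\qquad \kappa(a+1)>r,\qquad \kappa(b+1)>r,\qquad \kappa(a+b+1)>2(r-p). \tag{2}$$

*The same holds within the class of systems whose generators are diffeomorphisms.*

Thus some window works generically if and only if $s>\min(4p,2r)$. Some window with no future observations works if and only if $s>\min(r+2p,2r)$. When $s=4p+1\le 2r$, the conditions reduce to $a,b\ge\lfloor r/(2p+1)\rfloor$.

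The number $4p+1$ is not what Whitney's theorem suggests. Each time step adds $p$ dimensions to the space of paths, so one expects $2p+1$ channels to suffice for long windows. The obstruction is a pair of paths that separate and then meet again one step later. Such a pair involves one state and four inputs, subject to $r$ equations, so these pairs form a family of dimension $4p$. Only the observation at the middle time can tell the two paths apart. Our second result describes what happens between the two thresholds.

**Theorem 1.3.** *Let $2p<s\le2r$. For a residual set of systems, two bi-infinite paths with the same observations have different states for at most*

$$m^*=\left\lfloor \frac{2\min(p,r-p)}{s-2p}\right\rfloor$$

*consecutive times. If $m^*\ge1$, this bound is attained on a nonempty open set of systems.*

The closest earlier results are those of Stark, Broomhead, Davies and Huke [9], and of Ammar and Vivalda [2] on generic observability with more outputs than inputs. In both, the state is recovered from the observations together with the driving sequence. Muldoon, Broomhead, Huke and Hegger [8] obtain embeddings in the presence of dynamical noise by using sufficiently many simultaneous channels. For unknown inputs, finite-window reconstruction is well understood for linear systems [3], and there are local criteria for a given nonlinear system [7]. In continuous time, Busvelle and Gauthier [5] show that one unknown function is generically identifiable from three outputs. We have not found the threshold $4p+1$ or the conditions (2) in the literature.

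The proof has three stages:

- We show that if there is no smooth decoder, then some path has a time interval around $0$ that is tiled by pieces of competing paths, some of which may be infinitesimal.
- We bound the length of a tiled interval, using the Euler characteristic of a graph that records all coincidences between these paths.
- We construct ambiguities that persist under perturbation whenever condition 3 of Theorem 1.2 fails.

Sections 2, 3 and 4 treat these stages in turn, and the two theorems are deduced in Section 4.2. Section 5 gives examples and Section 6 concludes.

## 2 Rigid intervals and shadows

The delay map on the space of all paths need not be injective or immersive, even under (2). We therefore invert it on a subwindow that depends on the path.

### 2.1 From rigid intervals to decoders

All intervals below are bounded real intervals with integer endpoints. A single integer counts as a closed interval.

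A *path* on $J=[i,j]$ is a solution of (1), consisting of states $x_i,\dots,x_j$ and inputs $\omega_i,\dots,\omega_{j-1}$. Its *steps* are the pairs $(\omega_n,x_n)$. The paths on $J$ form the compact manifold $M\times N^{j-i}$, and we let $\Phi_J$ send a path to $(z_i,\dots,z_j)$.

**Definition 2.1 (Rigid interval).** Let $\gamma$ be a path on $[-a,b]$. A closed interval $J$ with $0\in J\subset[-a,b]$ is *rigid* for $\gamma$ if $\gamma|_J$ is the only preimage of $\Phi_J(\gamma|_J)$ and $D\Phi_J$ is injective at $\gamma|_J$.

**Proposition 2.2.** *The systems for which every path on $[-a,b]$ has a rigid interval form a $C^1$-open set. Each of them has a smooth $(a,b)$-decoder.*

*Proof.* Let $J$ be rigid for $\gamma$. Then $\Phi_J$ embeds a compact neighbourhood $O$ of $\gamma|_J$. By compactness, it maps the complement of $O$ a positive distance away from $\Phi_J(\gamma|_J)$. Both properties persist under small changes of $\gamma$ and $C^1$-small changes of the system. Since the space of paths is compact, openness follows.

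Near $\Phi_J(\gamma|_J)$, take a smooth left inverse of $\Phi_J|_O$ and compose it with evaluation of the state at time $0$. This gives a smooth map, defined near the delay vector of $\gamma$, which returns $x_0$ for every path whose delay vector is in its domain.

Embed $M$ in a Euclidean space and combine finitely many of these maps with a partition of unity. They agree on delay vectors, so the result is still a decoder. Composing with a tubular retraction onto $M$ completes the construction. ∎

### 2.2 Shadows and tilings

We now describe how rigidity can fail.

**Definition 2.3 (Shadow).** Let $I$ be a nonempty interval with closure $[i,j]$ in the domain of a path $\gamma$.

A *finite shadow* of $\gamma$ on $I$ is a path on $[i,j]$, with states $y_n$ and the same observations as $\gamma$. We require that each of its steps differs from the corresponding step of $\gamma$, and that $y_n\neq x_n$ exactly when $n\in I$.

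An *infinitesimal shadow* on $I$ consists of vectors $v_n\in T_{x_n}M$ for $i\le n\le j$ and $\mu_n\in T_{\omega_n}N$ for $i\le n<j$, satisfying

$$v_{n+1}=Df(\mu_n,v_n),\qquad D\psi\,v_n=0.$$

We require that each $(\mu_n,v_n)$ is nonzero, and that $v_n\ne0$ exactly when $n\in I$.

**Definition 2.4 (Tiling).** A *tiling* of an interval $U$ is a partition into intervals, called *tiles*, each carrying a shadow of $\gamma$, such that only the first and last tiles may be open. A tile is finite or infinitesimal according to its shadow. A tile of the form $(n,n+1)$ is a *cut*.

A tiling has at most one closed tile, because there would be an open tile between any two. Restricting a tiling to a closed subinterval of $U$ gives a tiling with no open tiles.

**Proposition 2.5.** *If $\gamma$ has no rigid interval, then some interval $U\ni0$ that is relatively open in $[-a,b]$ has a tiling.*

*Proof.* Suppose that $J\ni 0$ is not rigid. Take a second path on $J$ with the same observations, or a nonzero vector in $\ker D\Phi_J$. Mark $n$ if the state differs at time $n$, and mark $(n,n+1)$ if the step differs. For a kernel vector, read "differs" as "has nonzero variation".

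An unmarked step has unmarked endpoints, so the marked set is relatively open in $J$. It is nonempty, and each of its components carries a shadow.

Start with $J=[-a,b]$ and choose such a component $I$. If $0\in I$, stop. Otherwise replace $J$ by the component of $J\setminus I$ containing $0$, and repeat. The process terminates and produces disjoint intervals. Let $U$ be the component of their union that contains $0$.

The chosen intervals to the left of $0$ are open on the right, and those to the right of $0$ are open on the left. Hence an open one can only be first or last in $U$, and $U$ is tiled.

Suppose that $U$ contains its left endpoint $i$. Then $i$ was the left endpoint of $J$ when the tile containing $i$ was chosen. If $i>-a$, it is also the right endpoint of an earlier chosen interval, which would extend $U$. So $i=-a$. The right endpoint is treated in the same way. ∎

## 3 The graph of a tiling

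In this section we assume $2p<s\le2r$, so that $\kappa\ge1$ and $r>p$. Our aim is the following bound.

**Theorem 3.1.** *Suppose also that $s>4p$. For a residual set of systems, every tiled interval containing $m\ge1$ integers is either half-open with $\kappa m\le r$, or closed with $\kappa m\le2(r-p)$.*

The proof is given in Section 3.3. The difficulty is that a path and its shadows may revisit the same points, so the equations they satisfy need not be independent. Excluding patterns of overlap by transversality is a classical method [1, 9, 10]. Here we treat all patterns at once.

### 3.1 Diagrams

**Definition 3.2 (Diagram).** A *diagram* consists of the following data.

- A finite directed graph $G$, with $V$ vertices and $E$ edges. Loops and multiple edges are allowed.
- A partition of the vertices into $V-R$ classes.
- $V'$ *vertex labels*, each attached to a vertex, and $E'$ *edge labels*, each attached to an edge.
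- A *source* and a *target* for each edge label. The source is $0$ or a label at the tail of the edge, and the target is $0$ or a label at its head.

At most one target may instead be a linear combination, with unknown coefficients, of the $t$ labels at the head. If there is no such target, we put $t=0$. We set

$$\chi=V-E+V'-E',\qquad \rho=R+V'.$$

A *placement* of a diagram assigns:

- distinct points of $M$ to the vertices;
- inputs to the edges, so that the steps $(\text{input},\text{tail})$ are distinct;
- tangent vectors to the vertex labels, linearly independent at each vertex;
- a vector $\mu$, tangent to $N$ at the input, to each edge label, so that the vectors $(\mu,\text{source})$ are linearly independent on each edge;
- real values to the $t$ coefficients.

A placement is a *realisation* if $f$ maps each step to its head, $\psi$ is constant on each class, $Df(\mu,\text{source})=\text{target}$ for each edge label, and $D\psi$ annihilates each vertex label.

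**Proposition 3.3.** *There is a residual set $\mathcal R$ of systems for which the realisations of every diagram form a possibly empty manifold of dimension*

$$(r-p)\chi+p(V+V')-s\rho+t. \tag{3}$$

*In particular, there are no realisations when this number is negative.*

*Proof.* The placements form a manifold $Y$ of dimension $r(V+V')+p(E+E')+t$. Evaluating $f$, $Df$, $\psi$ and $D\psi$ on the data of a placement defines a section of a fibre bundle over $Y$. The realisations are the preimage of a closed submanifold of codimension $r(E+E')+s\rho$. The difference of these two numbers is (3), so it suffices to make the section transverse.

Embed $M$ and $N$ in Euclidean spaces, and let $\pi$ be a tubular retraction onto $M$. Consider the systems $(\pi\circ(f+P),\psi+Q)$, where $P$ and $Q$ are small polynomial maps of degree at most $2(V+E)$. By Hermite interpolation, the values and first derivatives at the distinct steps and vertices can be varied independently. Since the labelled vectors are linearly independent, evaluation at any placement is a submersion in $(P,Q)$.

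Parametric transversality now shows that the transverse systems are dense. They form a $G_\delta$ set, since transversality on a compact subset of $Y$ is an open condition. Finally, there are only countably many diagrams. ∎

### 3.2 The diagram of a tiling

Fix a system in $\mathcal R$, a path $\gamma$ and a tiled interval $U$. Let $e\in\{0,1,2\}$ be the number of open ends of $U$.

The vertices of $G$ are the distinct states of $\gamma|_{\overline U}$ and of the finite shadows. Its edges are their distinct steps. The partition is generated by the *pairs* $\{x_n,y_n\}$, for integers $n$ in finite tiles.

Each integer $n$ in an infinitesimal tile gives a vertex label $v_n$. Each interval $(n,n+1)$ in such a tile gives an edge label $(\mu_n,v_n)$, with source and target taken from that tile's shadow. There is one exception: if two infinitesimal cuts lie on the same edge, we keep only one of their labels.

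Let $\beta$ be the first Betti number of $G$, and let $o$ be the number of open infinitesimal tiles kept. Call a closed tile *isolated* if it is infinitesimal, or if its shadow lies outside the component of $G$ containing $\gamma$. Put $\iota=1$ if there is an isolated tile, and $\iota=0$ otherwise.

A finite shadow on a tile that is not closed meets $\gamma$. An infinitesimal tile that is kept contributes $1$, $0$ or $-1$ to $V'-E'$, according as it is closed, half-open or open. Hence

$$\chi=1+\iota-\beta-o. \tag{4}$$

At most $2R$ vertices lie in classes with more than one element. Every other vertex carries a label or is the state at an open end of $U$. Hence

$$V\le2R+V'+e. \tag{5}$$

To apply Proposition 3.3 we must check linear independence.

**Proposition 3.4.** *The vectors $v_n$, for integers $n$ in infinitesimal tiles, are linearly independent at each vertex.*

*Proof.* Suppose not, and choose a minimal interval $[c,d]\subset U$ on which there is a linear relation. The relation involves both $v_c$ and $v_d$, so $c<d$ and $x_c=x_d$. There is no relation on $[c,d-1]$ or on $[c+1,d]$.

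Form the diagram of the tiling restricted to $[c,d]$, and delete the label $v_d$. If $v_d$ occurs as a target, replace it by a combination of the remaining labels at $x_d$. Thus $t\le V'$, and the remaining vertex labels are independent.

The edge labels are independent too. A relation between labels on one edge gives the same relation between their sources and, after applying $Df$, between their targets. The sources have indices in $[c,d-1]$ and the targets have indices in $[c+1,d]$. So the coefficient of any label with a nonzero source or target vanishes. This covers every label, because the restricted tiling has no cuts.

We therefore have a realisation. Scaling all its vectors by a common factor gives a curve of realisations, so (3) is at least $1$.

On the other hand, $\beta\ge1$ because $x_c=x_d$, and deleting a label lowers (4) by one. So $\chi\le0$. Inequality (5) still holds, with $e=0$, because $x_d$ carries the label $v_c$. Thus (3) is at most $-\kappa\rho+t\le0$, a contradiction. ∎

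The same argument with sources and targets now applies to the whole tiling. A relation between edge labels can involve only cuts, and we kept at most one of these on each edge. So the tiling realises its diagram, with $t=0$. Combining (3) and (5) gives

$$\kappa\rho\le(r-p)\chi+pe. \tag{6}$$

We also need lower bounds on $\rho$. When the pairs are imposed one after another, each pair that contains a vertex not in any earlier pair increases $R$ by one.

**Observation 3.5.** *If a component of $G$ is a tree, it has a height function $h$ that increases by one along each edge. Consequently:*

1. *Every path in that component has distinct states.*
2. *If the component contains $\gamma$, there is no open finite tile, and the pairs from half-open finite tiles are pairwise disjoint.*

*Proof.* Define $h$ by moving outwards from a root. Part 1 is then immediate. An open finite tile would give two different simple paths with the same ends, which is impossible in a tree. On a half-open tile the shadow meets $\gamma$ at one end, so $h(y_n)=h(x_n)$ throughout. Pairs at different times therefore have different heights. ∎

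### 3.3 Proof of Theorem 3.1

Write $m(I)$ for the number of integers in an interval $I$. Since $m=m(U)\ge1$, we have $\rho\ge1$. Since $\kappa>2p\ge pe$, inequality (6) forces $\chi\ge1$.

**Case A: there is no closed tile.** By (4), we have $\beta=o=0$ and $\chi=1$. Observation 3.5 shows that every tile is half-open and that $\rho=m$. So $U$ is half-open, and (6) gives $\kappa m\le r$.

**Case B: there is a closed tile $I$.** Write $U=U_-\cup I\cup U_+$, in order. By Case A, each of $U_\pm$ is empty, or a single cut, or a half-open interval whose own diagram has $\rho=m(U_\pm)$. In particular, $e$ is the number of cuts.

Suppose first that $e=0$ and that the states of $\gamma$ on $U$ are distinct. If $\chi=2$, then $G$ is a forest and $I$ is isolated, so Observation 3.5 gives $\rho=m$. If $\chi=1$, then (5) gives $m\le V\le2\rho$. In both cases, (6) yields $\kappa m\le2(r-p)$.

In the remaining cases there is a cut, or $\gamma$ repeats a state. So either $o\ge1$ or the component of $\gamma$ contains a cycle. Since $\chi\ge1$, formula (4) implies

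$$\chi=1,\qquad \iota=1,\qquad \beta+o=1.$$

If $I$ is finite, its shadow therefore lies in a separate component that is a tree. Its states are then distinct and occur in no other pair. Whether $I$ is finite or infinitesimal, we obtain

$$\rho\ge m(I)+\max\{m(U_-),m(U_+)\}.$$

If $e=0$, this gives $\rho\ge m/2$, and (6) yields $\kappa m\le2(r-p)$. If $e=1$, one of $U_\pm$ contains no integer. Then $\rho\ge m$, and (6) yields $\kappa m\le r$.

It remains to exclude $e=2$. An infinitesimal cut that is kept contributes to $o$. A finite cut gives a nonzero cycle, namely the difference of two parallel edges.

If the states of $\gamma$ on $\overline U$ are distinct, the two cuts have different tails and contribute independently. Otherwise $\gamma$ contains a directed cycle, and at least one cut contributes. The directed cycle is independent of a difference of parallel edges, because its coefficients have nonzero sum. In either case $\beta+o\ge2$, a contradiction. ∎

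## 4 Persistent ambiguities

### 4.1 Construction

Each inequality in (2) excludes one kind of ambiguous pair of paths. We show that all four kinds can occur robustly.

**Proposition 4.1.** *Suppose that $N$ has more than one point, and let $q=\min(p,r)$ and $m\ge1$. For each row of the table whose assumption holds, there is a nonempty $C^1$-open set of systems with the following properties. The generators are diffeomorphisms, and there are two paths on $[0,m+1]$ that satisfy the stated equalities and have*

$$x_n\ne y_n,\qquad \psi(x_n)=\psi(y_n)\qquad(1\le n\le m).$$

| | Assumption | Equalities |
|---|---|---|
| (a) | $(s-2q)m\le2(r-q)$ | none |
| (b) | $2p\le r$ and $\kappa m\le r$ | $x_0=y_0$ |
| (c) | $2p\le r$ and $\kappa m\le r$ | $x_{m+1}=y_{m+1}$ |
| (d) | $p\ge1$ and $(s-2q)m\le2\min(q,r-q)$ | $x_0=y_0$ and $x_{m+1}=y_{m+1}$ |

*Proof.* We construct one system and one pair of paths at which the derivative of the required equations is surjective. The solution then persists under $C^1$-small perturbations, by the implicit function theorem.

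*The generators.* Work in a chart identified with $\mathbb R^r$. Fix a nonzero vector $\xi$ and two $q$-dimensional subspaces $H_\pm$ whose sum $H$ has dimension $\min(2q,r)$. On a large ball, let

$$f_\omega(x)=\lambda(\omega)x+c(\omega),\qquad \lambda>0.$$

This extends to a smooth family of diffeomorphisms of $M$: cut off the vector fields $(\log\lambda(\omega))x$ and $c(\omega)$, and compose their time-one maps.

Choose two inputs $\omega^\pm$. Arrange that $\lambda=1$ near them, that $c(\omega^\pm)=\pm\xi$, and that $Dc(\omega^\pm)$ has image $H_\pm$. The first path uses $\omega^+$ and the second uses $\omega^-$. Take $x_n=-y_n=n\xi$, except in (c), where we take $x_n=-y_n=(n-m-1)\xi$.

In (d), change the last input of the second path to a third point $\omega^*$. Arrange that $\lambda=2$ near $\omega^*$, that $c(\omega^*)=(3m+1)\xi$, and that $Dc(\omega^*)$ has image $H_-$. Then $y_{m+1}=x_{m+1}$.

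*The equalities of states.* The variations $v_n,v_n'$ of the two paths are arbitrary subject to $v_{n+1}-v_n\in H_+$ and $v_{n+1}'-v_n'\in H_-$. In (d), the last condition becomes $v_{m+1}'-2v_m'\in H_-$.

The equalities have surjective derivative. This is clear in (b) and (c). In (d), the derivative modulo $H$ is $(v_0-v_0',\,v_0-2v_0')$, and the components in $H$ can be adjusted using $v_0$ and the two last inputs.

On the kernel of this derivative, define $w$ and $\zeta_1,\dots,\zeta_m\in H_+\times H_-$ as follows.

- In (a), let $\zeta_n$ consist of the orthogonal projections of $v_n$ and $v_n'$ onto $H_+$ and $H_-$. Let $w=(v_n\bmod H_+,\ v_n'\bmod H_-)$. This does not depend on $n$ and has $2(r-q)$ coordinates.
- In (d), use the same definitions. Now $v_n,v_n'\in H$, and $(v_1,v_1')$ is arbitrary in $H\times H$ because $H=H_++H_-$. So $w$ has $2\min(q,r-q)$ coordinates.
- In (b) and (c), let $w\in\mathbb R^r$ be the variation of the common state, and put $\zeta_n=(v_n-w,\,v_n'-w)$.

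In every case, $(w,\zeta_1,\dots,\zeta_m)$ takes arbitrary values, and $(w,\zeta_n)$ is a linear function of $(v_n,v_n')$. In (b) and (c), the second statement uses $H_+\cap H_-=0$.

*The observable.* The $2m$ points $x_n,y_n$ with $1\le n\le m$ are distinct. We may therefore choose $\psi$ to vanish at all of them, with $D\psi(x_n)v_n-D\psi(y_n)v_n'$ equal to any prescribed linear function of $(v_n,v'_n)$.

Let this function consist of $s$ coordinates of $(\zeta_n,w)$. Use the $2q$ coordinates of $\zeta_n$ first, and never use a coordinate of $w$ at two different times. The assumption in the table makes this possible, and the full derivative is then surjective. ∎

### 4.2 Proofs of the main results

*Proof of Theorem 1.2.* Clearly 1 implies 2.

Assume 3. If $s>2r$, embeddings $\psi$ are dense by Whitney's theorem. For these, $\{0\}$ is rigid for every path, and Proposition 2.2 gives 1.

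Otherwise $s\le 2r$ and (2) holds. Take a system in $\mathcal R$, and suppose that some path has no rigid interval. Proposition 2.5 provides a tiled interval $U\ni0$ that is relatively open in $[-a,b]$. By Theorem 3.1, $U$ is not open. If it is half-open, it contains $[-a,0]$ or $[0,b]$, so $\kappa m(U)>r$. If it is closed, it equals $[-a,b]$, so $\kappa m(U)>2(r-p)$. Both contradict Theorem 3.1.

Hence the dense set $\mathcal R$ lies in the open set of Proposition 2.2, which proves 1. The systems whose generators are diffeomorphisms form an open set, so the conclusion also holds in that class.

Now assume that 3 fails, so that $s\le2r$. If $s\le4p$, apply Proposition 4.1(d) with $m=1$. Otherwise $2p<r$, and one of the last three inequalities in (2) fails. Apply, respectively, (c) with $m=a+1$, (b) with $m=b+1$, or (a) with $m=a+b+1$.

Extend the two paths identically beyond each common state, using invertibility to go backwards. After a shift of time, they have the same observations on $[-a,b]$ and different states at time $0$. So a nonempty $C^1$-open set of systems, with diffeomorphisms as generators, have no decoder. Thus 2 fails in both classes. ∎

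*Proof of Theorem 1.3.* Take a system in $\mathcal R$ and two paths with the same observations, whose states differ at $m$ consecutive times. These times span a single closed finite tile. By (6), we have $\chi\ge1$, so some component of its graph is a tree.

If this tree contains only one of the paths, each pair has a vertex belonging to no other pair. If it contains both, then $\max\{h(x_n),h(y_n)\}$ is strictly increasing, so each pair has a vertex belonging to no earlier pair. In either case $R=m$. Since $\chi\le2$, inequality (6) gives $\kappa m\le2(r-p)$.

Every maximal run of such times is therefore finite. Take one, again of length $m$, and consider the open tile whose ends are the two neighbouring times. It has the same pairs, so $\rho=m$. Its graph is connected and contains a cycle, so $\chi\le0$. Now (6) gives $\kappa m\le2p$.

Together these bounds give $m\le m^*$. Proposition 4.1(d) shows that the bound is attained. ∎

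**Remark 4.2.** The ambiguous paths may have probability zero, but they still prevent stable reconstruction. If the law of the path on $[-a,b]$ has full support, then a continuous map that decodes almost every path decodes every path. Conversely, a smooth decoder turns sufficiently small observation errors of size $\delta$ into state errors of size $O(\delta)$, uniformly over all driving sequences.

## 5 Examples

### 5.1 Finitely many generators

Let $N=\{1,\dots,k\}$ with $k\ge2$, and let $s=1$. For a word $w=w_1\cdots w_{2r}$, let $\Phi_w:M\to\mathbb R^{2r+1}$ be its delay map. By Theorem 1.2, a generic IFS has one smooth map $D$, defined near the union of all $k^{2r}$ sheets, such that

$$D\circ\Phi_w=f_{w_r}\circ\cdots\circ f_{w_1}\qquad\text{for every }w.$$

Wherever two sheets cross, they agree about the middle state. For every other position in the window, the corresponding statement fails on an open set of systems.

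The map $D$ sends the delay dynamics, which has up to $k^{2r+1}$ generators, onto the original dynamics with $k$ generators. Two consecutive values of $D$ also reveal which generator was applied, unless two generators agree at the decoded state. None of this depends on the law of the driving sequence.

### 5.2 The Hénon IFS

The need for $r$ future observations is already visible in the planar example of [6]:

$$f_1(x,y)=(y+1-1.2x^2,\ 0.3x),\qquad f_2(x,y)=(y+1-1.2(x-0.2)^2,\ -0.2x),$$

with $\psi(x,y)=x$. Put $X=49/240$ and start from $(0.1,\,X-0.988)$ at time $-1$. The words $11$ and $22$ give the different states $(X,0.03)$ and $(X,-0.02)$ at time $0$. Their observations at time $1$ differ by $0.098-0.48X=0$. So the entire past, the present and one future observation do not always determine the state.

### 5.3 A single non-invertible map

The proof that 3 implies 1 in Theorem 1.2 also applies when $N$ is a point. For a generic smooth map $f:M\to M$ and scalar observable, it shows that $f^r(x)$ is a smooth function of

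$$\big(\psi(x),\psi(f(x)),\dots,\psi(f^{2r}(x))\big).$$

Takens' theorem for endomorphisms [11] recovers the later state $f^{2r}(x)$ from these data.

## 6 Conclusions

We have found all dimensions and windows for which the state of a generic IFS can be read from its observations alone. Whenever this is possible for a dense set of systems, it is possible smoothly for an open and dense set. With finitely many generators, not knowing the driving sequence costs no extra scalar observations, provided that the state is read in the middle of the window. With a continuous family, each input dimension costs four channels, until $2r+1$ channels determine the state instantaneously.

The decoder depends on the system, and we have not considered how to estimate it from finite data. We also leave open how many channels can be saved when the observable is designed for the given generators.
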